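# Approximating rank dependent utility in influence diagrams: tight bounds on time and memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of replacing expected utility by Rank Dependent Utility (RDU) in an influence diagram with any number of additive utility nodes. Let $N$ be the total size of the input and of the tables with which variable elimination maximizes expected utility. We fix a probability weighting function satisfying mild smoothness and computability conditions. We show that a mixed strategy whose RDU value is optimal up to $\varepsilon$ times the range of the total utility can be computed in time $N^{O(1/\varepsilon^2)}$. The comparison is with all strategies, including non-consequentialist ones. The strategy uses $O(\varepsilon^{-2}\log N)$ bits of additional memory, and it can be taken pure when the weighting function is convex. For every such weighting function other than the identity, both bounds are optimal up to the hidden constants: the memory bound unconditionally, and the time bound under the Exponential Time Hypothesis. For these functions, approximating the optimal value within some constant *relative* error is moreover PSPACE-hard, even with nonnegative utilities. The hard diagrams have width three and unbounded domains.

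*Keywords:* Algorithmic decision theory, Rank dependent utility, Influence diagrams, Resolute choice, Approximation schemes

## 1. Introduction

Influence diagrams describe sequential decision problems whose decision trees are far too large to be written down. Under the expected utility (EU) model, their independences also make the computation easier, since unrelated parts of a problem can be solved separately. However, EU rules out some common attitudes towards risk, such as those revealed by Allais [1]. The rank dependent utility (RDU) model [23] accounts for them by distorting cumulative probabilities with a function $\varphi$. Unrelated decisions can then no longer be made separately.

**Example 1.** A first project yields utility 0 or 10 with equal probabilities. After seeing its result, the decision maker runs a second, independent project. There she chooses between a sure utility of 1 and a gamble yielding 0 or 3 with equal probabilities. Utilities add up, and $\varphi(p)=p^2$. The four pure strategies have the following values.

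| Gamble taken | never | after a success only | after a failure only | always |
|---|---|---|---|---|
| RDU | 56/16 | 55/16 | 59/16 | 58/16 |

The best decision in the second project thus depends on the result of the first.

With many projects running in parallel, every decision may depend on the state of every project. Jeantet and Spanjaard [10] pointed out that RDU-optimal strategies can be *non-consequentialist*, and may therefore lie outside the set of strategies searched by influence diagram algorithms. They proposed two remedies. The first unfolds the diagram into a decision tree, at exponential cost. The second, called $\Delta$-relaxation, adds a few fictitious dependences and comes with no guarantee. They left open how to identify the crucial dependences, and how to represent good non-consequentialist strategies compactly.

The underlying question is whether RDU can be nearly optimized, by a compact strategy, whenever variable elimination can optimize EU. Let $N$ measure the size of the EU computation, and let $\varepsilon$ be the tolerated loss as a fraction of the utility range. For the *regular* functions $\varphi$ defined in Section 2, which include the power, Karmarkar and piecewise linear families, we prove the following.

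- If $\varphi$ is efficiently computable, time $N^{O(1/\varepsilon^2)}$ suffices (Theorem 1). At any moment, the decision maker needs to follow only $O(1/\varepsilon^2)$ subproblems, selected during execution, and one rounded running total. The strategy draws one of $O(1/\varepsilon)$ plans at the outset. No draw is needed if $\varphi$ is convex.
- Unless $\varphi$ is the identity, the exponent $1/\varepsilon^2$ is optimal under the Exponential Time Hypothesis, and $\Omega(\varepsilon^{-2}\log N)$ bits of memory can be necessary. Achieving a small constant relative error is PSPACE-hard (Theorem 2).

The lower bounds hold for projects that share no resource and have independent dynamics. The non-linearity of $\varphi$ is enough to make such projects simulate an interactive proof.

Section 2 recalls the RDU model, and Section 3 discusses related work. Section 4 presents the approximation scheme. Section 5 establishes the lower bounds, using a reduction detailed in Appendix A.

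## 2. Rank dependent utility

Let $\varphi:[0,1]\to[0,1]$ be non-decreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. For a random utility $Y\ge y_0$ taking finitely many values,

$$RDU(Y)=y_0+\int_{y_0}^{\infty}\varphi\big(P(Y\ge t)\big)\,dt .$$

This value does not depend on $y_0$. It is monotone in $Y$, and it commutes with increasing affine transformations of $Y$. It equals $EY$ when $\varphi$ is the identity.

We call $\varphi$ *regular* if it is continuous, is continuously differentiable outside a finite set, and satisfies $\int_0^1(\varphi')^s<\infty$ for some $s>1$. For every $\gamma>0$, the functions $p^\gamma$ and $p^\gamma/(p^\gamma+(1-p)^\gamma)$ are regular. So are the continuous piecewise linear functions, including those that define conditional value-at-risk (CVaR).

Throughout the paper, $\varphi$ is fixed and regular, and constants may depend on it. We write $y^+=\max(y,0)$, $y^-=\max(-y,0)$ and $\|Y\|_r=(E|Y|^r)^{1/r}$.

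**Lemma 1.** *There are a constant $L$ and an integer $r\ge2$ such that, for all $p,p'\in[0,1]$ and all jointly distributed $Y,Y'$,*

$$|\varphi(p)-\varphi(p')|\le L|p-p'|^{1/r},\qquad RDU(Y)-RDU(Y')\le L\,\|(Y-Y')^+\|_r .$$

**Proof.** Choose $r$ with $r/(r-1)\le s$, and let $L$ be the norm of $\varphi'$ in $L^{r/(r-1)}[0,1]$. Hölder's inequality gives the first bound.

For the second, recall that $RDU(Y)=\int_0^1Q_Y\varphi'$, where $Q_Y$ is the non-increasing rearrangement of $Y$. Put $Y''=\max(Y,Y')$. By monotonicity and Hölder's inequality,

$$RDU(Y)-RDU(Y')\le L\|Q_{Y''}-Q_{Y'}\|_r\le L\|Y''-Y'\|_r .$$

The last step uses the classical fact that rearrangement does not increase $L^r$ distances. □

## 3. Position of the paper

As in [10], we consider a resolute decision maker, who evaluates a strategy from the initial situation and then follows it. That paper proves that exact optimization is NP-hard in decision trees, with a function $\varphi$ built from the instance. Our lower bounds concern approximation in influence diagrams, and they hold for each fixed regular $\varphi$ other than the identity.

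For EU, influence diagrams are solved by variable elimination or strong junction trees [11]. Mauá, de Campos and Zaffalon [18] give a fully polynomial approximation scheme for limited memory diagrams of bounded treewidth and cardinality, again under EU. The closest work on risk criteria in influence diagrams uses mixed integer programming. In particular, Herrala, Terho and Oliveira [6] optimize CVaR on a junction tree after merging all utility nodes into one. This can enlarge the tables exponentially, and our algorithm avoids it.

For explicitly given Markov decision processes (MDPs), Brihaye et al. [3] approximate the optimal value under cumulative prospect theory by optimizing over the polytope of achievable lotteries. They also show that randomization can be necessary. The last step of our algorithm follows the same principle. Mirzanejad, Bourdache and Mouaddib [19] propose a surrogate dynamic program for rank dependent criteria. These methods do not settle our question, because the MDP underlying an influence diagram can have exponentially many states even when $N$ is small.

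Several of our ingredients are classical. Separating large items from small ones is familiar from stochastic knapsack problems [2,15], and our concentration argument uses the exponential utility recursion of Howard and Matheson [8]. The lower bounds draw on local utility functions [17], intersections of automata [13], fingerprinting [12], the persistence of errors under random polynomial tests [16], and the index problem of communication complexity [14]. Controlling parallel processes is known to be PSPACE-hard when a constraint ties their actions together [20]. Our diagrams have no such constraint.

## 4. Approximating RDU in an influence diagram

### 4.1. Influence diagram formalism

An influence diagram is an acyclic graph with decision variables, random variables and utility nodes. Domains are finite, and all probability and utility tables are rational. The total utility $U$ is the sum of the utility nodes. Decisions are totally ordered, and nothing is forgotten.

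The input includes an order $X_1,\dots,X_n$ of the variables, such that the variables preceding a decision are exactly those known when it is made. Variables that are never observed come last. By acyclicity, no decision is an ancestor of an earlier variable.

A *pure strategy* chooses each decision as an arbitrary function of all earlier variables. A *mixed strategy* is a lottery over pure strategies, drawn at the outset. A *scenario* is an assignment of all variables that has positive probability under some strategy. We write $RDU^*$ for the largest value of $RDU(U)$ over mixed strategies, and $R$ for the difference between the largest and smallest utility of a scenario. A strategy is *$\varepsilon$-optimal* if its value is at least $RDU^*-\varepsilon R$. This notion does not depend on the origin or the unit of utility.

Join two variables if they occur in a common probability or utility table. Eliminate $X_n,\dots,X_1$ in turn, each time joining the remaining neighbors of the eliminated variable to one another. The neighbors of $X_i$ at its elimination form its *context* $C_i$. The *width* is $\max_i|C_i|$, and we set

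$$N=\text{(bit length of the input)}+\sum_i|\mathrm{dom}(C_i\cup\{X_i\})| .$$

Variable elimination maximizes EU in time polynomial in $N$. For bounded width, $N$ is polynomial in the input length.

The *parent* of $j$ is the largest index of a variable in $C_j$. After adding a one-valued variable if necessary, this defines a tree rooted at 1. If $i$ is the parent of $j$, then $C_j\subseteq C_i\cup\{X_i\}$. We write $c_i$ for the value taken by $C_i$.

A pure strategy *uses $b$ bits of memory* if it can be executed with a $b$-bit register in the following way. Each decision $X_i$ is a function of the register and of $c_i$. After each variable $X_i$, the register is updated as a function of its content, of $c_i$ and of $x_i$. These functions are arbitrary and may depend on $i$. A mixed strategy uses $b$ bits if all its pure strategies do. EU requires no memory in this sense, so $b$ measures the departure from consequentialism.

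**Theorem 1.** *Let $\varphi$ be regular, and computable in time polynomial in the length of its argument and the number of bits requested. Given a diagram and $\varepsilon\in(0,1]$, one can compute in time $N^{O(1/\varepsilon^2)}$ an estimate of $RDU^*$ within $\varepsilon R$ and an $\varepsilon$-optimal mixed strategy. This strategy is a lottery over $O(1/\varepsilon)$ pure strategies and uses $O(\varepsilon^{-2}\log N)$ bits of memory. If $\varphi$ is convex, it can be taken pure.*

The rest of the section proves this theorem. We begin with a standard consequence of variable elimination.

**Lemma 2.** *In time polynomial in $N$, one can compute tables $u_i$ and $p_i$ such that $U=\sum_iu_i(c_i,x_i)$ and, under every pure strategy, each random variable $X_i$ has conditional law $p_i(\cdot\mid c_i)$ given $X_1,\dots,X_{i-1}$.*

**Proof.** Assign each utility table to its latest variable, and let $u_i$ be the sum of the tables assigned to $X_i$.

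Let $\Phi_i(x_1,\dots,x_i)$ be the probability of the indicated values of the random variables when the decisions are set as indicated. Later decisions do not affect it. Hence $\Phi_{i-1}=\sum_{x_i}\Phi_i$ if $X_i$ is random. If $X_i$ is a decision, then $\Phi_i$ does not depend on $x_i$, so $\Phi_{i-1}=\max_{x_i}\Phi_i$.

By downward induction, $\Phi_i$ is a product of nonnegative tables whose scopes are cliques of the current elimination graph. Indeed, the product $\psi_i$ of the tables involving $X_i$ depends only on $(c_i,x_i)$, and one obtains $\Phi_{i-1}$ by summing or maximizing $\psi_i$ over $x_i$. After a history of positive probability, the conditional law of a random $X_i$ is therefore

$$p_i(x_i\mid c_i)=\frac{\Phi_i}{\Phi_{i-1}}=\frac{\psi_i(c_i,x_i)}{\sum_x\psi_i(c_i,x)} .$$

Where the last denominator vanishes, let $p_i$ be any distribution. All numbers involved have polynomial length. □

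### 4.2. Crucial subproblems

A *subproblem* is a pair $s=(i,c)$, where $c$ is a value of $C_i$. There are at most $N$ subproblems. A value $x$ of $X_i$ is *admissible* if $X_i$ is a decision or $p_i(x\mid c)>0$. It yields the utility $u(s,x)=u_i(c,x)$, and it determines one subproblem for each child of $i$. We denote the set of these subproblems by $Ch(s,x)$.

Define three functions by the recursion

$$f(s)=\operatorname*{op}_{x\text{ admissible}}\Big[u(s,x)+\sum_{s'\in Ch(s,x)}f(s')\Big].$$

For $f=lo$, the operator is the minimum. For $f=hi$, it is the maximum. For $f=V$, it is the maximum at decisions and the expectation at random variables. Thus $V(s)$ is the optimal expected utility of $s$, and $lo\le V\le hi$. We fix a maximizer for $V$ at each decision subproblem, and call this the *EU rule*.

The *stake* of $s$ is $\rho(s)=hi(s)-lo(s)$. The root has stake $R$. The case $R=0$ is trivial, so we normalize utilities to have $lo=0$ and $hi=1$ at the root. Comparing the recursions for $hi$ and $lo$ at the same admissible $x$ gives

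$$\sum_{s'\in Ch(s,x)}\rho(s')\le\rho(s). \tag{1}$$

A scenario visits the subproblems $s_i=(i,c_i)$ for $1\le i\le n$. By (1), for every set $A$ of indices none of which is an ancestor of another in the tree,

$$\sum_{i\in A}\rho(s_i)\le1. \tag{2}$$

Fix an integer $m=O(1/\varepsilon)$ with $m\ge(6+L+2L\sqrt r)/\varepsilon$. A subproblem is *crucial* if its stake exceeds $1/m^2$, and *minor* otherwise. The root is crucial. By (1), the children of a minor subproblem are minor.

In a scenario, $s_i$ is *pending at time $t$* if $\mathrm{parent}(i)<t\le i$, with the convention $\mathrm{parent}(1)=0$. It is on the *border* if it is minor and its parent is crucial. Inequality (2) applies to both families. Hence at most $m^2$ crucial subproblems are pending at any time, and

$$\sum_{s_i\text{ on the border}}\rho(s_i)^2\le 1/m^2. \tag{3}$$

**Example 2.** Suppose that an initial observation determines which two of many independent projects affect the utility. Every project may be crucial in some scenario, but at most two are crucial at once. The relevant dependences are selected during execution, whereas $\Delta$-relaxation fixes them in advance.

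We now replace each border subproblem by its optimal expected utility:

$$\tilde U=\sum_{s_i\text{ crucial}}u(s_i,x_i)+\sum_{s_i\text{ on the border}}V(s_i).$$

The next lemma shows that a strategy gains little by coordinating the minor subproblems with one another or with the crucial ones.

**Lemma 3.** *Under every strategy, $\|(U-\tilde U)^+\|_r\le\sqrt r/m$. If the strategy follows the EU rule in all minor subproblems, then also $\|(\tilde U-U)^+\|_r\le\sqrt r/m$.*

**Proof.** It suffices to treat pure strategies. For $\lambda>0$, define

$$F(s)=\operatorname*{op}_x\Big[e^{\lambda u(s,x)}\prod_{s'\in Ch(s,x)}F(s')\Big],$$

with a maximum at decisions and an expectation at random variables. Play $s$ and its descendants in isolation, using the maximizers of this recursion, and let $U_s$ be the utility collected. The subtrees of distinct children are then conditionally independent, so $F(s)=Ee^{\lambda U_s}$. We have $U_s\in[lo(s),hi(s)]$ and $EU_s\le V(s)$.

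Hoeffding's lemma [7] states that $Ee^{\lambda(Y-EY)}\le e^{\lambda^2\rho^2/8}$ for all real $\lambda$ when $Y$ lies in an interval of length $\rho$. Therefore

$$F(s)\le\exp\big(\lambda V(s)+\lambda^2\rho(s)^2/8\big). \tag{4}$$

Now run the given strategy in the whole diagram. Let $\mathcal P_t$ be the set of minor subproblems pending at time $t$. Let $\mathcal B_t$ be the set of border subproblems whose parent has index less than $t$. Put

$$Z_t=\exp\Big(\lambda\sum_{i<t,\ s_i\text{ minor}}u(s_i,x_i)\Big)\,\frac{\prod_{s\in\mathcal P_t}F(s)}{\prod_{s\in\mathcal B_t}F(s)} .$$

We have $Z_1=1$. If $s_t$ is crucial, its minor children enter both products, so $Z_{t+1}=Z_t$. If $s_t$ is minor, then

$$\frac{Z_{t+1}}{Z_t}=\frac{e^{\lambda u(s_t,x_t)}\prod_{s'\in Ch(s_t,x_t)}F(s')}{F(s_t)} .$$

By Lemma 2 and the definition of $F$, this ratio has conditional expectation at most 1 given the whole past. Hence $EZ_{n+1}\le1$. Together with (3) and (4), this gives

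$$Ee^{\lambda(U-\tilde U)}\le e^{\lambda^2/(8m^2)} .$$

For $y>0$, taking $\lambda=4m^2y$ yields $P(U-\tilde U>y)\le e^{-2m^2y^2}$. By integration,

$$E\big[((U-\tilde U)^+)^r\big]\le\Gamma(r/2+1)\,(2m^2)^{-r/2}\le(\sqrt r/m)^r .$$

For the second claim, take $\lambda<0$ and define $F$ with the EU rule in place of the maximum. Then $EU_s=V(s)$, so (4) still holds. The ratio $Z_{t+1}/Z_t$ has conditional expectation 1, and the same computation bounds the lower tail. □

### 4.3. Algorithm

**The reduced process.** When a crucial subproblem $s$ is played with value $x$, grant the credit

$$u(s,x)-lo(s)+\sum_{s'\in Ch(s,x)\text{ crucial}}lo(s')+\sum_{s'\in Ch(s,x)\text{ minor}}V(s').$$

Credits are nonnegative because $V\ge lo$. Along a scenario, they telescope to $\tilde U$, which is at most 1 because $V\le hi$. Round each credit down to a multiple of $1/(nm)$. Then round their final sum down to a multiple of $1/m$, and call the result $\hat U$. We have

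$$0\le\tilde U-\hat U\le2/m. \tag{5}$$

The *reduced state* at time $t$ consists of $t$, the set of pending crucial subproblems, and the sum of the rounded credits so far. If this set contains a subproblem of index $t$, the next state is determined by the current state and $x_t$. The value $x_t$ is either chosen, or drawn from a law determined by the state. If the set contains no such subproblem, only $t$ changes.

This defines an acyclic MDP. It has at most $(n+1)(N+1)^{m^2}(nm+1)=N^{O(m^2)}$ reachable states.

**Flows.** A *flow* assigns a nonnegative mass to each move of this MDP, subject to three linear conditions. One unit leaves the initial state. Mass is conserved at the other non-terminal states. At a random state, mass is split according to $p_t$.

Let $G_j(y)$ be the mass that a flow $y$ sends to terminal states with $\hat U\ge j/m$. By Lemma 2, every strategy of the diagram defines a flow $y$, even if it consults variables outside the reduced state. Under this strategy,

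$$RDU(\hat U)=val\big(G_1(y),\dots,G_m(y)\big),\qquad\text{where }\ val(g)=\frac1m\sum_{j=1}^m\varphi(g_j).$$

Conversely, every vertex $y$ of the flow polytope comes from a *policy*, that is, a map from reduced states to decisions. To see this, choose a move of positive mass at each decision state reached by $y$. The resulting flow $y'$ has its support inside that of $y$. Thus $y\pm\delta(y-y')$ are flows for small $\delta>0$, which forces $y=y'$.

A rational point of a polytope can be decomposed into vertices in polynomial time [5]. By passing to a basic solution of $m+1$ linear equations, we can keep at most $m+1$ of these vertices while preserving $G_1,\dots,G_m$.

> **Algorithm 1.**
>
> 1. Compute $lo$, $hi$, $V$ and the EU rule, and build the reduced process.
> 2. For each $g\in\{0,m^{-r},2m^{-r},\dots,1\}^m$, test by linear programming whether some flow satisfies $G_j(y)\ge g_j$ for all $j$.
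> 3. Evaluate $val(g)$ within $1/m$ for each feasible $g$. Keep the vector $g$ with the best estimate, and a corresponding flow $y$.
> 4. Find a lottery over at most $m+1$ policies with the same values $G_j$ as $y$.
> 5. Return the estimate of $val(g)$ and the following strategy: draw a policy, follow it in the crucial subproblems, and follow the EU rule elsewhere.

**Proof of Theorem 1.** Take an optimal strategy, and round its values $G_j$ down to the grid. This gives a feasible vector $g^*$. By Lemmas 1 and 3 and by (5),

$$RDU^*\le val(g^*)+\frac{L\sqrt r+2+L}{m}\le val(g)+\frac{L\sqrt r+4+L}{m}.$$

For the returned strategy, the second part of Lemma 3 gives

$$RDU(U)\ge RDU(\hat U)-\frac{L\sqrt r}{m}\ge val(g)-\frac{L\sqrt r}{m}.$$

By the choice of $m$, both the strategy and the estimate are accurate to within $\varepsilon$.

The algorithm solves $(m^r+1)^m=2^{O(m\log m)}$ linear programs of size $N^{O(m^2)}$, so it runs in time $N^{O(m^2)}$. Executing a policy requires only the reduced state, which takes $O(m^2\log N)$ bits.

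If $\varphi$ is convex, so is $val$. One of the policies of step 4 then has a value $RDU(\hat U)$ at least that of their mixture. Selecting a policy by approximate evaluation loses at most $2/m$ more, which the choice of $m$ allows. □

With a single utility node, as in the experiments of [10], the subproblems of positive stake lie on one branch of the tree. At most one crucial subproblem is then pending at a time, and the running time drops to $2^{O(m\log m)}N^{O(1)}$.

## 5. Lower bounds

### 5.1. Statement

The Exponential Time Hypothesis (ETH) [9] asserts that, for some $\delta>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\delta n})$.

**Theorem 2.** *Let $\varphi$ be regular and different from the identity. The following statements hold for diagrams of width at most 3 with unbounded domains.*

*(a) Under ETH, there is $\kappa>0$ such that, for every sufficiently small fixed $\varepsilon$, no algorithm estimates $RDU^*$ within $\varepsilon R$ in time $O(N^{\kappa/\varepsilon^2})$.*

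*(b) There is $\kappa>0$ such that, for every sufficiently small $\varepsilon$, there are diagrams with arbitrarily large $N$ in which every $\varepsilon$-optimal strategy needs at least $\kappa\varepsilon^{-2}\log N$ bits of memory.*

*(c) Estimating $RDU^*$ within $\varepsilon R$ is PSPACE-hard when $1/\varepsilon$ is given in unary. Moreover, for some constant $\kappa>0$, estimating it within $\kappa\cdot RDU^*$ is PSPACE-hard when all utility tables are nonnegative.*

*All three statements remain true if only pure strategies are allowed and $RDU^*$ denotes their optimal value.*

### 5.2. From verification games to influence diagrams

A *verification game* has $T$ rounds. In round $t$, a *challenge* is drawn uniformly from a finite set, and a *prover* then chooses a *reply* from a finite set. Either set may be a singleton. The pair forms a letter $z_t$.

The word $z_1\cdots z_T$ is read by $k$ *verifiers*, which are deterministic automata with round-dependent transition tables. We let $w\ge2$ bound both the number of states of a verifier and the number of letters in a round.

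The *score* of a possibly randomized prover is the expected fraction of verifiers that accept. The game is *perfect* if some deterministic prover has score 1.

**Proposition 1.** *Let $\varphi$ be regular and different from the identity. There are rational constants $v$, $\gamma>0$ and $C>0$ with the following property. From any game in which $k$ is a square, one can build in time $(kTw)^{O(1)}$ two diagrams of width at most 3, with $N\le(kTw)^{O(1)}$. In each diagram, every strategy induces a prover, and:*

*(i) if the game is perfect, some pure strategy has value at least $v+\gamma$;*

*(ii) every strategy of value at least $v-\gamma$ induces a prover of score at least $9/10$;*

*(iii) in the first diagram, $R\le C\sqrt k$; in the second, $RDU^*\le C$, and the utility tables become nonnegative after adding to them constants of sum $C$;*

*(iv) if a strategy uses $b$ bits of memory, then each reply of its prover depends only on the current challenge, on private randomness, and on a message of $b+O(\log(Tw))$ bits computed before that challenge is drawn.*

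**Proof.** See Appendix A. □

The idea is to give each verifier its own project. A project may choose any word to read, but a fingerprint of that word sets the date of its only decision with a payoff. One further chain, the referee, reads the true word, and its fingerprint sets the date at which useful news is released. Projects benefit most from the news when their fingerprints match that of the referee. In the first diagram, their joint effect on the RDU value is proportional to the standard deviation of their total payoff, which is a fraction of order $1/\sqrt k$ of its range. This explains why $k$ can be of order $1/\varepsilon^2$.

### 5.3. Proof of Theorem 2

In this subsection, $n$ denotes the length of a bit string. Let $P_1<\dots<P_k$ be the $k$ smallest primes exceeding $2^{\lceil4n/k\rceil}$. By Chebyshev's estimates, $P_k\le(2k)^{O(1)}2^{O(n/k)}$. Two distinct $n$-bit integers are congruent modulo fewer than $k/4$ of these primes, since the product of the primes concerned divides their difference.

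For small $\varepsilon$, let $k(\varepsilon)$ be the largest square $k$ with $2\varepsilon C\sqrt k\le\gamma$. Then $k(\varepsilon)\ge(\gamma/(4C\varepsilon))^2$. With this value of $k$, the first diagram satisfies $\varepsilon R\le\gamma/2$.

**A game for satisfiability.** Consider a CNF formula with $n$ ordered variables, each marked as *random* or *chosen*. Let $sat$ be the largest probability of satisfying it when the variables are set in order, the random ones by fair coins and the chosen ones adaptively.

The game makes one pass per clause, and each pass spells out an $n$-bit assignment. In the first pass, the random variables are challenges. All other bits are replies. Verifier $i$ accepts if all passes are congruent modulo $P_i$ and each pass satisfies its own clause. It needs $O(P_i^2)$ states.

If $sat=1$, the game is perfect, since the prover can repeat a satisfying first pass. Suppose now that the first pass falsifies the formula. If all passes are equal, every verifier rejects. Otherwise, fewer than $k/4$ verifiers accept. Every score is therefore at most $sat+1/4$. By (i) and (ii), for pure as well as mixed strategies,

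$$sat=1\ \Rightarrow\ RDU^*\ge v+\gamma,\qquad\quad sat\le\tfrac12\ \Rightarrow\ RDU^*<v-\gamma. \tag{6}$$

**Proof of (a).** Take a 3-CNF formula with all variables chosen, and let $k=k(\varepsilon)$. By (6), an estimate within $\varepsilon R$ for the first diagram decides satisfiability.

For fixed $\varepsilon$, both $N$ and the construction time are at most $\mathrm{poly}(n)\,2^{C'\varepsilon^2n}$, where $C'$ does not depend on $\varepsilon$. For $\varepsilon^2\le\kappa$, an algorithm running in time $O(N^{\kappa/\varepsilon^2})$ would thus decide 3-SAT in time $\mathrm{poly}(n)\,2^{C'\kappa n}$. This contradicts ETH when $C'\kappa<\delta$.

**Proof of (b).** Let $k=k(\varepsilon)$ and $n=k\ell$, with $\ell\ge k$. Consider the following game. In the first $n$ rounds, the challenges spell out a uniform bit string $x$. In the next round, the challenge is an index $j\in\{1,\dots,n\}$ and the reply is a bit $e$. In the last $n$ rounds, the replies spell out a string $x'$. Verifier $i$ accepts if $x'\equiv x\pmod{P_i}$ and $x'_j=e$.

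This game is perfect, and we can take $w=O(nP_k^2)$. Hence $\log(Tw)$ and $\log N$ are $O(\ell)$, with constants independent of $k$.

By (i) and (ii), an $\varepsilon$-optimal strategy of the first diagram induces a prover of score at least $9/10$. Whenever $e\ne x_j$, fewer than $k/4$ verifiers accept. It follows that $P(e\ne x_j)\le2/15$.

Suppose that the strategy uses $b$ bits. Let $\Lambda$ be the message given by (iv) for the middle round, and let $\omega$ be the private randomness. The index $j$ is independent of $(x,\Lambda,\omega)$. By Fano's inequality and the concavity of the binary entropy $h$,

$$H(x\mid\Lambda,\omega)\le\sum_{i=1}^nH(x_i\mid\Lambda,\omega)\le n\,h(2/15)\le0.6\,n .$$

Since $H(x\mid\omega)=n$, we obtain $b+O(\ell)\ge0.4\,k\ell$. For small $\varepsilon$, this gives $b\ge0.2\,k\ell=\Omega(\varepsilon^{-2}\log N)$. Finally, $N$ tends to infinity with $\ell$.

**Proof of (c).** Distinguishing $sat=1$ from $sat\le1/2$ is PSPACE-hard. Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness [24], and its final test can be written in CNF with additional chosen variables (see also [4]).

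Take $k=n^2$, so that both diagrams are built in polynomial time. In the first, (6) gives hardness for $1/\varepsilon=\lceil2Cn/\gamma\rceil$. In the second, add the constants of (iii). The tables become nonnegative, the thresholds in (6) increase by $C$, and the optimal value is at most $2C$. A relative error of $\gamma/(4C)$ then suffices to separate the two cases. □

## 6. Conclusion

For every regular and efficiently computable weighting function, RDU can be optimized over mixed strategies, to any fixed fraction of the utility range, in time polynomial in the cost of variable elimination for EU. The dependences that matter are those on the pending subproblems of large stake. Together with a rounded running total, these subproblems give a compact representation of near-optimal non-consequentialist strategies. Unless RDU reduces to EU, the resulting memory bound is optimal up to a constant factor, and so is the exponent of the running time under ETH.

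These are worst-case results, and Algorithm 1 has not been tested numerically. Two questions remain. First, for non-convex $\varphi$, Theorem 1 does not provide a pure strategy close to the best pure strategy. The difficulty is that a pure strategy can use minor subproblems as a source of randomness. Second, our hard diagrams have large domains, and we have not determined the optimal exponent when both the width and the domains are bounded.

## Appendix A. Proof of Proposition 1

Since $\varphi$ is regular and is not the identity, there are rationals $0<\pi_1<\pi_2<1$ at which it is differentiable with distinct derivatives. Put

$$\alpha=\frac{\varphi'(\pi_1)+\varphi'(\pi_2)}2,\qquad\beta=\frac{\varphi'(\pi_1)-\varphi'(\pi_2)}2,\qquad\eta=\frac1{640}.$$

Then $0<|\beta|\le\alpha$. The construction uses an integer $M\ge2$, a rational $\theta\in(0,\pi_2-\pi_1)$ and an integer $K\ge M$. They will be chosen in this order, depending only on $\varphi$. Let $\mu$ be a rational within $M^{-3}$ of $-\beta/(4\alpha M)$, so that $|\mu|\le1/M$.

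Let $q$ be the smallest prime with $q\ge\max(w,40T)$. We identify the letters of each round with distinct elements of the field $\mathbb F_q$.

### A.1. Construction

The first variable is an observed *switch* $O$. It takes the values *on*, *high*, *zero* and *low* with probabilities $\theta$, $\pi_1$, $\pi_2-\pi_1-\theta$ and $1-\pi_2$, respectively.

The other variables form $k+1$ chains: a *referee*, numbered 0, and *projects* $1,\dots,k$. A chain is a sequence $H_0,E_1,H_1,E_2,H_2,\dots$ in which $H_0$ is constant. Each *input* $E_j$ is a decision or a random variable without parents. The *state* $H_j$ is a deterministic function of $(H_{j-1},E_j)$, and comes immediately after $E_j$ in the order. Every decision observes all earlier variables. Each chain has one utility node, whose parents are $O$ and the last state of the chain.

In the elimination, the context of $H_j$ is $\{O,H_{j-1},E_j\}$, that of $E_j$ is $\{O,H_{j-1}\}$, and that of $H_0$ is $\{O\}$. The width is therefore 3, however the chains are interleaved. We interleave them in three phases. A state stores only the quantities that its chain still needs.

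**Phase 1: fingerprints.** Each round $t=1,\dots,T$ has four steps.

1. The referee receives the random challenge, and then a decision giving the reply. These form its letter $z^0_t$.
2. Each project $i$ receives a decision giving a letter $z^i_t$.
3. The referee receives a uniform random seed $\sigma^0_t\in\mathbb F_q$.
4. Each project $i$ receives a decision $\sigma^i_t\in\mathbb F_q$.

Each chain $i$ maintains a *tag* $(\sigma^i_t,h^i_t)\in\mathbb F_q^2$. The tag starts at $(0,0)$ and is updated by

$$h^i_t=h^i_{t-1}+\sigma^i_{t-1}\sigma^i_t+z^i_t(\sigma^i_t)^2 .$$

Project $i$ also runs verifier $i$ on its own word $z^i$.

**Phase 2: dates.** Number the tags from 1 to $q^2$, and let $\tau_i$ be the number of the final tag of chain $i$. Each chain receives its own fair coin, which sets its *date* $d_i$ to either $\tau_i$ or $2q^2+1-\tau_i$.

Then come $2q^2$ time slots. In each slot, the referee first receives a fresh uniform sign. It stores this sign as $B\in\{-1,1\}$ if the slot is $d_0$. Each project $i$ then receives a binary decision. It stores this decision as $a_i\in\{0,1\}$ if the slot is $d_i$ and its verifier has accepted. If its verifier has rejected, then $a_i=0$.

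**Phase 3: payoffs.** Using fresh random inputs, the referee draws a payoff $W$. If $\beta B>0$, then $W$ is uniform on the midpoints of $M^4$ equal subintervals of $[-M,M]$. Otherwise, $W=\pm M$ with equal probabilities.

Each project receives an independent random input $\xi_i$. The two diagrams differ only in the law of this input.

- In the first diagram, $\xi_i=\pm1/\sqrt k$ with equal probabilities.
- In the second diagram, $\xi_i=1$ with probability $1/(k+1)$, and $\xi_i=-1/k$ otherwise.

In both cases, $E\xi_i=0$, $E\xi_i^2=1/k$ and $|\xi_i|\le1$.

If the switch is on, the referee has utility $W$ and project $i$ has utility $a_i(\mu/k+\xi_i)$. Otherwise, the projects have utility 0, and the referee has utility $K$, $0$ or $-K$ according as $O$ is high, zero or low.

There are $O(k(T+q^2))$ variables, each with a domain of size polynomial in $w$ and $q$. This gives the bounds on $N$ and on the construction time.

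The prover induced by a strategy runs that strategy with $O=\text{on}$. It draws the pure strategy and the referee's seeds privately, and it plays the referee's replies.

### A.2. Two estimates

Fix a mixed strategy. From now on, the symbols $P$, $E$ and $\|\cdot\|_r$ are conditional on $O=\text{on}$, whereas $RDU(U)$ refers to the whole diagram. Put

$$\bar a=\frac1k\sum_ia_i,\qquad S=\mu\bar a+\sum_ia_i\xi_i,\qquad Y=W+S,\qquad J=E[\bar aB].$$

**Lemma 4.** *One can choose $M$, $\theta$, $K$, $c_0$ and $c_1>0$, depending only on $\varphi$, such that every strategy satisfies $|RDU(U)-c_0-c_1J|\le\eta c_1$.*

**Proof.** Since $e^y\le1+y+y^2$ for $|y|\le1$, conditioning on the $a_i$ gives $Ee^{\pm\sum a_i\xi_i}\le(1+1/k)^k\le e$. Hence

$$Ee^{|S|}\le2e^2. \tag{7}$$

In particular, each moment of $S$ is bounded independently of $M$, of the game and of the strategy.

*Choice of $M$.* Let $s$ be a real number. If $W$ were exactly uniform on $[-M,M]$, we would have

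$$E|W+s|=\frac M2+\frac{s^2}{2M}-\frac{((|s|-M)^+)^2}{2M}.$$

Using midpoints changes this value by at most $M^{-3}$. If $W=\pm M$, then $E|W+s|=M+(|s|-M)^+$. In both formulas, the term containing $(|s|-M)^+$ is at most $s^4/M^3$ in absolute value.

Let $I$ be the indicator of $\beta B>0$, so that $EI=1/2$. Given $B$, the variables $W$ and $S$ are independent. Using (7), we get

$$E|Y|=\frac{3M}4+\frac{E[IS^2]}{2M}+O(M^{-3}).$$

Given the first two phases, $S$ has mean $\mu\bar a$ and second moment $\bar a+\mu^2\bar a^2$. Also, $EW=0$ and $\beta I=(\beta+|\beta|B)/2$. Define

$$\psi(y)=\varphi'(\pi_1)\,y^+-\varphi'(\pi_2)\,y^-=\alpha y+\beta|y| .$$

Then

$$E\psi(Y)=\frac{3\beta M}4+\Big(\alpha\mu+\frac\beta{4M}\Big)E\bar a+\frac{|\beta|}{4M}J+O(M^{-3}).$$

The coefficient of $E\bar a$ is $O(M^{-3})$ by the choice of $\mu$. Put $\zeta=\eta|\beta|/(12M)$. We can therefore fix $M$ so large that

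$$\Big|E\psi(Y)-\frac{3\beta M}4-\frac{|\beta|}{4M}J\Big|\le\zeta. \tag{8}$$

*Choice of $\theta$.* Let $\bar Y$ and $\bar U$ be $Y$ and $U$ truncated to $[-K,K]$. By the definition of RDU,

$$RDU(\bar U)=-K+\int_{-K}^0\varphi\big(\pi_2-\theta P(\bar Y<t)\big)\,dt+\int_0^K\varphi\big(\pi_1+\theta P(\bar Y\ge t)\big)\,dt .$$

Expand $\varphi$ to first order at $\pi_1$ and at $\pi_2$. For an increment of absolute value $x\le\theta$, the remainder is at most $\nu(\theta)x$, where $\nu(\theta)\to0$ as $\theta\to0$. The two probabilities above integrate to $E\bar Y^-$ and $E\bar Y^+$. Thus

$$\big|RDU(\bar U)-K(\varphi(\pi_1)+\varphi(\pi_2)-1)-\theta E\psi(\bar Y)\big|\le\theta\,\nu(\theta)\,E|Y|. \tag{9}$$

By (7), $E|Y|\le M+O(1)$. We fix $\theta$ so small that the right-hand side of (9) is at most $\theta\zeta$. This choice does not depend on $K$.

*Choice of $K$.* The function $\psi$ is $2\alpha$-Lipschitz, and $U=\bar U$ unless the switch is on. By Lemma 1, replacing $\bar U$ and $\bar Y$ by $U$ and $Y$ in (9) costs at most $(L+2\alpha)\|Y-\bar Y\|_r$. By (7), this quantity tends to 0 as $K$ grows, uniformly over games and strategies. We fix $K$ so that it is at most $\theta\zeta$.

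Now set

$$c_0=K(\varphi(\pi_1)+\varphi(\pi_2)-1)+\frac{3\theta\beta M}4,\qquad c_1=\frac{\theta|\beta|}{4M}.$$

Combining (8), (9) and the truncation error gives a total error of at most $3\theta\zeta=\eta c_1$. □

**Lemma 5.** *If the induced prover has score $sc$, then $J\le\frac14+\frac18\big(sc+\frac1{20}\big)$. If the game is perfect, some pure strategy has $J=\frac38$.*

**Proof.** Condition on the pure strategy drawn and on Phase 1. The dates $d_i$ and $d_0$ fall independently in the first or the second half of the slots, and the two halves order the tags in opposite ways. Hence

$$P(d_i\ge d_0)=\tfrac14\big(1+\mathbf 1[\tau_i\ge\tau_0]+\mathbf 1[\tau_i\le\tau_0]\big)=\tfrac12+\tfrac14\mathbf 1[\tau_i=\tau_0].$$

Condition further on the dates. If $d_i<d_0$, then $a_i$ is fixed before $B$ is drawn, so $a_iB$ has mean 0. Otherwise its mean is at most $P(B=1)=1/2$, and it is 0 if verifier $i$ rejects $z^i$. Removing the conditioning gives

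$$E[a_iB]\le\tfrac14+\tfrac18P\big(\tau_i=\tau_0\text{ and verifier }i\text{ accepts }z^i\big). \tag{10}$$

Suppose that $\tau_i=\tau_0$ although $z^i\ne z^0$. Consider the last round $t$ in which the triples $(h_{t-1},\sigma_{t-1},z_t)$ of the two chains differ. Their tags agree after that round. Therefore $\sigma^i_t=\sigma^0_t$, and this seed is a root of a nonzero polynomial of degree at most 2, whose coefficients are the differences between the two triples.

In any fixed round, the triples are determined before $\sigma^0_t$ is drawn. The probability that they differ and that $\sigma_t^0$ is such a root is thus at most $2/q$. A union bound gives

$$P(\tau_i=\tau_0,\ z^i\ne z^0)\le2T/q\le1/20 .$$

The probability in (10) is consequently at most $P(\text{verifier }i\text{ accepts }z^0)+1/20$. Averaging over $i$ proves the first claim.

If the game is perfect, let the referee's replies follow a prover of score 1, and let every project copy the referee's letters and seeds. All verifiers then accept, and all tags agree. Choose $a_i=1$ exactly when $d_i\ge d_0$ and $B=1$. This gives $E[a_iB]=\frac34\cdot\frac12=\frac38$. □

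### A.3. End of the proof

Choose rationals $v$ and $\gamma>0$ such that

$$c_0+c_1\big(\tfrac38-3\eta\big)\le v-\gamma<v+\gamma\le c_0+c_1\big(\tfrac38-\eta\big).$$

**Proof of (i).** Apply Lemma 4 to the pure strategy of Lemma 5.

**Proof of (ii).** By Lemma 4, a value of at least $v-\gamma$ implies $J\ge3/8-4\eta$. Lemma 5 then gives $sc\ge1-32\eta-1/20=9/10$.

**Proof of (iii).** In the first diagram, $|U|\le K+1+\sqrt k$. In the second, the referee's table is at least $-K$, and each project's table is at least $-2/k$. Moreover, $RDU^*\le c_0+2c_1$ by Lemma 4. Any sufficiently large integer $C$ is suitable.

**Proof of (iv).** Only the referee's state lies between a challenge and its reply in the order. The contexts of these three variables are determined by $O$, the challenge, and the referee's state before the challenge. That earlier state is a tag, so it takes $q^2$ values. For a fixed pure strategy, the reply is therefore a function of the challenge, of this tag, and of the register before the challenge. The last two form a message of $b+O(\log q)=b+O(\log(Tw))$ bits. □

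## References

[1] M. Allais, Le comportement de l'homme rationnel devant le risque, Econometrica 21 (1953) 503–546.

[2] A. Bhalgat, A. Goel, S. Khanna, Improved approximation results for stochastic knapsack problems, in: Proc. of SODA, 2011.

[3] T. Brihaye, K. Chatterjee, S. Mohr, M. Weininger, Risk-aware Markov decision processes using cumulative prospect theory, arXiv:2505.09514, 2025.

[4] A. Condon, J. Feigenbaum, C. Lund, P. Shor, Random debaters and the hardness of approximating stochastic functions, SIAM Journal on Computing 26 (1997) 369–400.

[5] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[6] O. Herrala, T. Terho, F. Oliveira, Risk-averse decision strategies for influence diagrams using rooted junction trees, Operations Research Letters 61 (2025) 107308. Builds on the formulation of [21].

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

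[8] R. Howard, J. Matheson, Risk-sensitive Markov decision processes, Management Science 18 (1972) 356–369.

[9] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, Journal of Computer and System Sciences 62 (2001) 367–375.

[10] G. Jeantet, O. Spanjaard, Computing rank dependent utility in graphical models for sequential decision problems, Artificial Intelligence 175 (2011) 1366–1389.

[11] F. Jensen, F.V. Jensen, S.L. Dittmer, From influence diagrams to junction trees, in: Proc. of UAI, 1994, pp. 367–373.

[12] R. Karp, M. Rabin, Efficient randomized pattern-matching algorithms, IBM Journal of Research and Development 31 (1987) 249–260.

[13] D. Kozen, Lower bounds for natural proof systems, in: Proc. of FOCS, 1977, pp. 254–266.

[14] I. Kremer, N. Nisan, D. Ron, On randomized one-round communication complexity, Computational Complexity 8 (1999) 21–49.

[15] J. Li, W. Yuan, Stochastic combinatorial optimization via Poisson approximation, in: Proc. of STOC, 2013.

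[16] C. Lund, L. Fortnow, H. Karloff, N. Nisan, Algebraic methods for interactive proof systems, Journal of the ACM 39 (1992) 859–868.

[17] M. Machina, "Expected utility" analysis without the independence axiom, Econometrica 50 (1982) 277–323.

[18] D.D. Mauá, C.P. de Campos, M. Zaffalon, The complexity of approximately solving influence diagrams, in: Proc. of UAI, 2012.

[19] I. Mirzanejad, N. Bourdache, A.-I. Mouaddib, Long-term sequential decision making under risk, arXiv:2607.19914, 2026.

[20] C. Papadimitriou, J. Tsitsiklis, The complexity of optimal queuing network control, Mathematics of Operations Research 24 (1999) 293–305.

[21] A. Parmentier, V. Cohen, V. Leclère, G. Obozinski, J. Salmon, Integer programming on the junction tree polytope for influence diagrams, INFORMS Journal on Optimization 2 (2020) 209–228.

[22] M. Puterman, Markov Decision Processes, Wiley, 1994. Standard reference for the flow formulation used in Section 4.3.

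[23] J. Quiggin, Generalized Expected Utility Theory: The Rank-Dependent Model, Kluwer, 1993.

[24] A. Shamir, IP = PSPACE, Journal of the ACM 39 (1992) 869–877.
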